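# Which Stochastic Environments Enable Adam? A Threshold at Tail Index Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing finite-time guarantees for Adam on general Lipschitz objectives randomize the length of every step. We ask when gradient noise can do this job instead. We study coordinate-wise Adam with bias correction, a constant learning rate and no clipping. Suppose that the stochastic gradient has finite variance and that each coordinate, given the others, has a bounded density whose tail is bounded below by a power law of index $\alpha\in(2,4)$. We prove that suitably tuned Adam then finds Goldstein stationary points of every differentiable Lipschitz function that is bounded below. For fixed $\alpha$, the number of steps is polynomial in the dimension and all other problem parameters. The noise law may vary with time and position, and there is no error floor at any signal-to-noise ratio.

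We also prove two worst-case lower bounds for constant hyperparameters. For every $\alpha>4$, there is an environment of the same kind in which Adam with $\beta_1\le\beta_2$ needs exponentially many steps in the dimension. Momentum SGD needs exponentially many steps under any additive noise with i.i.d. finite-variance coordinates. Student-$t$ noise with three degrees of freedom therefore separates the two methods exponentially.

## 1 Introduction

Adam (Kingma & Ba, 2015) is routinely applied to objectives that are neither smooth nor convex. The main tool for analyzing it in this setting is the online-to-nonconvex conversion (Cutkosky et al., 2023; Zhang & Cutkosky, 2024; Ahn & Cutkosky, 2024). Recent work has removed clipping from the analyzed algorithm and restored bias correction. One artificial ingredient remains: each step is multiplied by an independent exponential random variable. Liu (2026) poses a finite-time guarantee without this multiplier as an open problem.

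Some randomness is indispensable, because deterministic algorithms need exponentially many queries in the dimension (Kornowski, 2026). The only randomness available to plain Adam is that of its gradients. This makes the proposal of Anonymous (under review) attractive: leave the optimizer alone and identify the environments that enable it. That paper proposes two measures, a normalized signal-to-noise ratio (NSNR) and a shift complexity. Its guarantee retains the random multiplier, and it becomes a constant error bound when either measure is large.

We show that the environment can replace the multiplier, and that the relevant property is the tail of the noise. Our contributions are the following.

- *Polynomial complexity for plain Adam.* Under finite variance, bounded conditional densities and a tail lower bound of index $\alpha\in(2,4)$, tuned Adam reaches any Goldstein accuracy in polynomially many steps (Theorem 6.1). Neither the NSNR nor the rate at which the environment shifts has to be small.
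- *A threshold at four.* For every $\alpha>4$, some environment satisfying the same conditions makes Adam's worst-case complexity exponential in the dimension, for all constant hyperparameters with $\beta_1\le\beta_2$ (Theorem 6.2).
- *An exponential separation from momentum SGD.* Momentum SGD with constant hyperparameters has exponential worst-case complexity under all additive noise with i.i.d. finite-variance coordinates. This includes noise that enables Adam (Corollary 6.3).

The polynomial has high degree, and we do not claim that it is optimal.

### 1.1 Related Work

*Convergence rate.* Zhang et al. (2020b) initiated the finite-time study of Goldstein stationarity, and Cutkosky et al. (2023) obtained the optimal stochastic complexity $O(\delta^{-1}\varepsilon^{-3})$. Guarantees with random scaling are known for clipped or damped variants of Adam (Ahn & Cutkosky, 2024; Xie et al., 2026) and for bias-corrected Adam (Liu, 2026; Pang, 2026). Without random scaling, asymptotic results are available for structured objectives such as tame functions (Davis et al., 2020; Xiao et al., 2024). The lower bounds of Jordan et al. (2023) and Kornowski (2026) use exact oracles and do not apply to noisy gradients.

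*Adaptivity.* Heavy-tailed gradient noise has been observed in deep learning and linked to Adam's advantage (Şimşekli et al., 2019; Zhang et al., 2020a). Convergence analyses of Adam treat it as an obstacle (Pang, 2026; Jin et al., 2026b), whereas here it causes convergence. Separations from non-adaptive methods are known on smooth problems, for example in the dependence on the confidence level (Jin et al., 2026a) and under non-uniform smoothness (Vaswani et al., 2026).

*Techniques.* Kleinberg et al. (2018) view gradient noise as smoothing the objective. Deducing approximate invariance from small entropy increments is classical for random walks (Kaimanovich & Vershik, 1983; Benjamini et al., 2015). Transferring regularity from velocity to position by a commutator comes from hypoellipticity (Hörmander, 1967; Bouchut, 2002). Our energy functions adapt those of Barakat & Bianchi (2021) and Ghadimi et al. (2015).

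## 2 Preliminaries

Norms of vectors are Euclidean unless indicated. Squares, roots and quotients of vectors are coordinate-wise.

**Assumption 2.1.**

- The **function** $F:\mathbb R^d\to\mathbb R$ is differentiable, $\|\nabla F\|\le G$, and $F(x_1)-\inf F\le\Delta$.
- Given the past, the **stochastic gradient** $g_t$ has a law $P_{t,x_t}$ that depends measurably on $t$ and $x_t$ only. Under $P_{t,x}$, we have $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2$.

We call the family $(P_{t,x})$ the *environment*.

**Definition 2.2** (Goldstein, 1977). Let
$$\|\nabla F(x)\|_\delta=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla F(y):\|y-x\|\le\delta\}\big).$$
The point $x$ is *$(\delta,\varepsilon)$-stationary* if $\|\nabla F(x)\|_\delta\le\varepsilon$.

We write $h$ for differential entropy and $\mathsf H(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_{L^2}$ for the Hellinger distance. The image of a law $\rho$ under a map $A$ is $A\rho$. Applying the same bijection to two laws preserves $\mathsf H$.

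## 3 Background

### 3.1 Algorithms

Let $\beta_1,\beta_2\in[0,1)$, $\gamma=1-\beta_1$, $\gamma_2=1-\beta_2$ and $m_0=v_0=0$. **Adam** with learning rate $\eta>0$ and stabilizer $\nu\ge0$ is
$$m_t=\beta_1m_{t-1}+\gamma g_t,\qquad v_t=\beta_2v_{t-1}+\gamma_2g_t^2,\qquad x_{t+1}=x_t-\eta u_t,$$
$$u_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\nu},\qquad \hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t}.$$
We also regard $u_t$ as a function $u_t(m,v)$, set to zero in coordinates where $v_i\le0$.

**Momentum SGD** is $x_{t+1}=x_t-\eta m_t$ or, with bias correction, $x_{t+1}=x_t-\eta\hat m_t$. Taking $\beta_1=0$ gives SGD.

### 3.2 Limitations of Prior Analyses

The change in $F$ during a step depends on the gradient along the whole segment, but Adam observes only the endpoint. An exponential multiplier makes the two agree in expectation (Zhang & Cutkosky, 2024). Without it, $F$ can oscillate in phase with the iterates, so that every observed gradient indicates progress while none is made.

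Anonymous (under review) keeps this multiplier and obtains the optimal rate when $\|\nabla F\|^2/\mathbb E\|g\|^2=O(\gamma)$ with $\gamma=\varepsilon^2/(G+\sigma)^2$. That condition already implies $\|\nabla F\|=O(\varepsilon)$. We seek a condition on the environment that does not depend on the target accuracy.

### 3.3 Paper Organization

Section 4 defines the environments and shows that they regularize the law of Adam's moment estimates. Section 5 transfers this regularity to the iterates. Section 6 gives the upper and lower bounds.

## 4 Stochastic Environments with Power-Law Tails

### 4.1 Definition and Assumptions

**Definition 4.1** (Rich environment). Let $\alpha>2$ and $K\ge\max\{2,G+\sigma\}$. An environment is *$(\alpha,K)$-rich* if, under every $P_{t,x}$, each coordinate of $g$ has a conditional density $f$ given the other coordinates such that
$$f\le K\ \text{ everywhere},\qquad f(s)\ge K^{-1}s^{-1-\alpha}\ \text{ for }s\ge K.$$

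For example, take any bounded unbiased oracle, such as the exact gradient or a minibatch gradient of Lipschitz losses. Add independent noise $s\xi$, where $\xi$ has i.i.d. Student-$t$ coordinates with $\alpha$ degrees of freedom. The result is rich for every $s>0$, with $K$ polynomial in $d$, $s$, $1/s$ and the bound on the oracle.

**Assumption 4.2.** Assumption 2.1 holds, and the environment is $(\alpha,K)$-rich with $\alpha\in(2,4)$. Adam's parameters satisfy $\gamma\le1/4$, $\gamma/K\le\gamma_2\le\gamma$ and $0\le\nu\le K$.

The condition on $\gamma_2$ covers the range $\beta_1\le\beta_2\le\sqrt{\beta_1}$ considered by Anonymous (under review). Under this assumption we set
$$a=\frac{4-\alpha}{8+6\alpha}\in\Big(0,\frac1{10}\Big),\qquad t_0=\lceil1/\gamma_2\rceil .$$
We write $X\lesssim Y$ if $X\le(dK)^CY$ for some $C$ depending only on $\alpha$. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

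### 4.2 From the Environment to Regularity of Adam's State

Let $Z_t=(x_t,m_t,v_t)$. Define
$$A_t(x,m,v)=(x-\eta u_t(m,v),\beta_1m,\beta_2v),\qquad S_w(x,m,v)=(x,m,v+w).$$
Then $Z_t=A_{t-1}(Z_{t-1})+(0,\gamma g_t,\gamma_2g_t^2)$. The map $A_t$ scales volume by exactly $(\beta_1\beta_2)^d$. This limits how much entropy the noise can add, however rough $F$ is.

**Lemma 4.3** (Entropy budget). *Under Assumption 4.2, $Z_t$ has a density $\rho_t$ of finite entropy for $t\ge3$. The numbers*
$$I_t=h(Z_t)-h(Z_{t-1})-d\log(\beta_1\beta_2),\qquad t\ge4,$$
*are nonnegative, and $\sum_{t=4}^nI_t\lesssim\gamma n+\log(n/\gamma)$.*

**Lemma 4.4** (Approximate invariance). *Under Assumption 4.2, for $t\ge4$ and $b\in\mathbb R^d$,*
$$\mathsf H(\rho_t,A_{t-1}\rho_{t-1})\lesssim\sqrt{I_t},\qquad \mathsf H(\rho_t,S_{\gamma b}\rho_t)\lesssim(1+\|b\|^{\alpha/4})\sqrt{I_t}.$$

Both proofs are in Appendix A.1. The first inequality says that, over one step, the law of the state evolves almost as if all gradients were zero. The second says that this law is insensitive to shifts of $v$.

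## 5 Adam Smooths Its Own Iterates

Let $B_{t,\theta}(x,m,v)=(x+\theta\eta u_t(m,v),m,v)$ and
$$H_t=\sup_{\theta\in[0,1]}\mathsf H(\rho_t,B_{t,\theta}\rho_t).$$
When $H_t$ is small, the endpoint of a step has almost the same law as any interior point, jointly with the step itself.

**Theorem 5.1** (Self-smoothing). *Under Assumption 4.2, for $T\ge\gamma^{-1-2a}$,*
$$\frac1T\sum_{t=t_0}^TH_t^2\lesssim\gamma^{2a}.$$

The proof is in Appendix A.2.

**Remark 5.2** (Intuition for the number four). The largest gradient in Adam's memory has size about $\gamma^{-1/\alpha}$, so $v$ is uncertain at scale $\gamma^{1-2/\alpha}$. By Lemmas 4.3 and 4.4, the influence of $F$ can be ignored for about $\gamma^{-1/2}$ steps. During that time, the uncertainty in $v$ accumulates into a position uncertainty of $\gamma^{1/2-2/\alpha}$ step lengths. This diverges as $\gamma\to0$ exactly when $\alpha<4$.

## 6 Optimization Guarantees

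### 6.1 Convergence of Adam

**Theorem 6.1.** *Under Assumption 4.2, let $\delta>0$, $\eta\le\delta\gamma/(\sqrt{dK}\log(1/\gamma))$ and $T\ge\gamma^{-1-2a}$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|_\delta\le(dK)^C\Big(\gamma^a+\sqrt{\frac{\Delta}{\eta T}}\Big).$$
*In particular, for every $\varepsilon\in(0,1]$, suitable $\beta_1=\beta_2$ and $\eta$ make the left side at most $\varepsilon$ for some*
$$T\le(dK)^{C'}\Big(1+\frac\Delta\delta\Big)\,\varepsilon^{-\frac{4(4+\alpha)}{4-\alpha}}\log\frac2\varepsilon .$$
*The constants $C,C'$ depend only on $\alpha$. The tuning depends only on $\alpha,d,K,\delta,\varepsilon$.*

The proof is in Appendix A.3.

### 6.2 Environments That Do Not Enable Convergence

A *product environment* has $g_{t,i}=\Gamma(\partial_iF(x_t),U_{t,i})$ with i.i.d. $U_{t,i}$. We require that $\Gamma(\mu,U)$ have mean $\mu$ and a uniformly bounded second moment for $|\mu|\le124$. Additive centered noise with i.i.d. finite-variance coordinates is an example.

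Another example is the *signed environment* with parameters $\alpha>2$, $R_0\ge250$ and $s\in(0,1]$. Draw $R=R_0+s\xi$, where $\mathbb P(\xi>r)=(1+r)^{-\alpha}$ for $r\ge0$. Return $R$ times an independent sign of mean $\mu/\mathbb ER$. Each sign has probability at least $1/4$. Hence, for $G=124\sqrt d$, this environment is $(\alpha,K)$-rich with $K=O(\sqrt d)$.

We call a signed environment *calm* if $\operatorname{Var}(R^2)\le5000^{-2}$. For every $\alpha>4$ and every $R_0$, this holds once $s$ is small enough.

**Theorem 6.2.** *Consider either*

1. *momentum SGD in any product environment, or*
2. *Adam with $\beta_1\le\beta_2$ and any $\nu\ge0$ in a calm signed environment.*

*There are $c,C>0$, depending only on the scalar oracle, such that the following holds. Let $d$ be even, $G=124\sqrt d$ and $\delta>0$. For every choice of constant hyperparameters, there is a $C^\infty$ function $F\ge0$ with $\|\nabla F\|_\infty\le124$ and $F(0)\le3G\delta$ for which the run from $x_1=0$ satisfies, for every $T$,*
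$$\mathbb P\Big(\min_{t\le T}\|\nabla F(x_t)\|_\delta\ge\frac G{44}\Big)\ge1-\frac Cd-2Te^{-cd}.$$

The proof is in Appendix B. Half of the coordinates form a clock: their trimmed mean reveals $t$ with exponentially small error probability. The objective reads this clock and cancels the progress made between consecutive iterates.

**Corollary 6.3** (Exponential separation). *Let $g_t=\nabla F(x_t)+\xi_t$, with i.i.d. Student-$t$ coordinates of three degrees of freedom. For even $d$ and $G=124\sqrt d$, consider all differentiable $F$ with $\|\nabla F\|_\infty\le124$ and $F(0)-\inf F\le3G\delta$, and start at $0$.*

- *One tuning of Adam achieves expected average Goldstein error at most $\varepsilon$ on the whole class in $\operatorname{poly}(d,1/\varepsilon)$ steps.*
- *For each constant tuning of momentum SGD, the class contains an $F$ on which the first $e^{\Omega(d)}$ iterates all have error at least $G/44$, with probability $1-O(1/d)$.*

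*Proof.* This is a product environment, and it is $(3,O(\sqrt d))$-rich. Apply Theorems 6.1 and 6.2. ∎

### 6.3 Interpretation

- **Signal-to-noise ratio.** Theorem 6.1 allows an NSNR arbitrarily close to one, at polynomial cost. Theorem 6.2 allows any fixed small NSNR, by increasing $R_0$. Thus no fixed NSNR level divides polynomial from exponential complexity. Within the family of signed environments, the tail index does, provided $s$ is small.
- **Shift complexity.** The law $P_{t,x}$ may change at every time and position. No static segments are needed.
- **The second moment.** Adam squares its gradients, so the noise entering $v_t$ has tail index $\alpha/2$. For $\alpha\in(2,4)$, this noise has infinite variance although the gradients do not. Momentum SGD has no corresponding source of randomness.

## 7 Discussion

Heavy-tailed noise, acting through Adam's normalizer, can provide the randomization that earlier analyses build into the algorithm. Several limitations remain.

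- **Rates.** For $\alpha=3$, our bound scales as $\delta^{-1}\varepsilon^{-28}$ up to a logarithm, and it depends on $d$. Randomly scaled methods, including randomly scaled momentum SGD, have much better guarantees. Our separation concerns the unmodified algorithms.
- **Environments.** Richness requires densities, so pure sampling from a finite data set is not covered. We do not treat $\alpha=4$ or infinite variance.
- **Lower bounds.** The hard objective depends on the hyperparameters, and schedules are not covered. For Adam, we do not treat $\beta_2<\beta_1$. We also do not show that every light-tailed environment, such as additive Gaussian noise, is hard.

## A Appendix

Put $p_t=\gamma/(1-\beta_1^t)$ and $q_t=\gamma_2/(1-\beta_2^t)$. Then
$$\hat m_t=(1-p_t)\hat m_{t-1}+p_tg_t=\sum_{j\le t}p_t\beta_1^{t-j}g_j ,$$
and the same formulas hold for $\hat v_t$ with $q_t,\beta_2,g_j^2$. We have $p_1=1$, $1/p_t=1+\beta_1/p_{t-1}$ and $p_t\le p_{t-1}\le2p_t$. If $\beta_1\le\beta_2$, then $q_t\le p_t$, and Jensen's inequality gives
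$$\hat m_t^2\le(p_t/q_t)\,\hat v_t.\tag{1}$$

For the rest of Appendix A, Assumption 4.2 holds. By (1), $|u_{t,i}|\le\sqrt K$. For $t\ge t_0$, both $1-\beta_1^t$ and $1-\beta_2^t$ exceed $0.6$. Moreover, with $v_-=1/(160K^2)$,
$$\mathbb P\big(\min_iv_{t,i}<v_-\big)\lesssim\gamma\qquad(t\ge t_0).\tag{2}$$
Indeed, the event $|g_{j,i}|\ge1/(4K)$ has conditional probability at least $1/2$. The sum of its indicators with weights $\gamma_2\beta_2^{t-j}$ has compensator at least $0.3$, and its martingale part has variance at most $\gamma_2$. By Chebyshev's inequality, the sum is below $0.1$ with probability at most $25\gamma_2$.

In A.1 and A.2 we replace $x$ by $(x-x_1)/\eta$. This changes neither $I_t$ nor Hellinger distances, so we may take $\eta=1$ and $x_1=0$.

### A.1 Proofs for Section 4

**Proof of Lemma 4.3.**

*Part 1: the initial entropy.* We show that $-h(Z_3)\lesssim\log(1/\gamma)$. If a real variable $X$ has density at most $K$, then
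$$\mathbb E\log\big(1+1/|X-z|\big)\lesssim1\quad\text{for all }z\in\mathbb C.\tag{3}$$

The first three gradients have joint density at most $K^{3d}$, and hence entropy at least $-3d\log K$. The state $Z_3$ is obtained by applying, in each coordinate, one map
$$\Psi:(g_1,g_2,g_3)\mapsto(-u_1-u_2,m_3,v_3).$$
This map is smooth where $g_1\ne0$ and is semialgebraic of bounded complexity. Each value therefore has at most $N_0$ regular preimages, for an absolute constant $N_0$. The change-of-variables formula gives
$$h(Z_3)\ge-3d\log K-d\log N_0+\sum_i\mathbb E\log|\det D\Psi(g_{1,i},g_{2,i},g_{3,i})|,$$
provided the determinant is almost surely nonzero.

Fix a coordinate. The last two rows of $D\Psi$ are $\gamma(\beta_1^2,\beta_1,1)$ and $2\gamma_2(\beta_2^2g_1,\beta_2g_2,g_3)$. Thus the determinant is affine in $g_3$ with slope $\pm2\gamma\gamma_2\beta_1J$, where
$$J=(\partial_{g_1}-\beta_1\partial_{g_2})(u_1+u_2)=c-\frac{Q}{r(r+\nu)^2},$$
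$$c=\frac{\nu}{(|g_1|+\nu)^2},\qquad r=\sqrt{\frac{\beta_2g_1^2+g_2^2}{1+\beta_2}},\qquad Q=\frac{(\beta_1g_1+g_2)(\beta_2g_1-\beta_1g_2)}{(1+\beta_1)(1+\beta_2)}.$$
By (3), applied conditionally to $g_3$, it suffices to prove $-\mathbb E\log|J|\lesssim1$.

The product
$$\Pi=\big(cr(r+\nu)^2-Q\big)\big(-cr(r-\nu)^2-Q\big)$$
is even in $r$. It is therefore a polynomial in $g_2$ of degree at most six. At $z_0=\mathrm i\sqrt{\beta_2}\,g_1$ we have $r=0$ and $|Q|\ge\beta_1\beta_2g_1^2/4$, so $|\Pi(z_0)|\ge g_1^4/64$. The roots $z_j$ of $\Pi$ depend only on $g_1$, and
$$\log\frac{|\Pi(z_0)|}{|\Pi(g_2)|}\le6\log(1+|z_0-g_2|)+\sum_j\log\Big(1+\frac1{|g_2-z_j|}\Big).$$
Hence $-\mathbb E\log|\Pi(g_2)|\lesssim1$ by (3). Since $c\le1/|g_1|$, the ratio $|\Pi/J|$ is bounded by a fixed polynomial in $K,|g_1|,|g_2|,1/|g_1|$. Its logarithm has expectation $\lesssim1$, which proves the claim.

*Part 2: the increments.* The map $A_{t-1}$ is a shear followed by a scaling. So $Z_t^-=A_{t-1}(Z_{t-1})$ has entropy $h(Z_{t-1})+d\log(\beta_1\beta_2)$, and $I_t=h(Z_t)-h(Z_t^-)$.

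Given $x_t$, the state $Z_t$ is $Z_t^-$ plus an independent increment in $(m,v)$. By induction $Z_t$ has a density, and concavity of entropy gives $I_t\ge0$.

Every coordinate of $Z_n$ has first absolute moment at most $nK^2$, so $h(Z_n)\le3d\log(2enK^2)$. Summing the increments and using $-\log(\beta_1\beta_2)\le4\gamma$ finishes the proof. ∎

**Proof of Lemma 4.4.** Let $W=(\gamma g,\gamma_2g^2)$ with $g\sim P_{t,x}$. Write $\mathbb E_x$ for its expectation and $\chi_x(\xi,\xi')$ for its characteristic function.

*Part 1: a Fourier bound.* We claim that
$$1-|\chi_x|^2\gtrsim\vartheta:=\min\Big\{1,\ \max_i\big(|\gamma\xi_i|^2+|\gamma\xi_i'|^{\alpha/2}\big)\Big\}.\tag{4}$$
For real $y,y'$ and an absolute constant $c>0$,
$$\inf_\phi\int_1^2\big(1-\cos(ys+y's^2-\phi)\big)ds=1-\Big|\int_1^2e^{\mathrm i(ys+y's^2)}ds\Big|\ge c\min\{1,y^2+y'^2\}.$$
Near the origin this holds because $(s,s^2)$ has nonsingular covariance. Elsewhere the integral has modulus below one, and it tends to zero at infinity by van der Corput's lemma.

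Now $1-|\chi_x|=\inf_\phi\mathbb E_x[1-\cos(\langle(\xi,\xi'),W\rangle-\phi)]$. Condition on all coordinates except $i$, and restrict to $g_i\in[L,2L]$ with $L\ge K$. Richness gives
$$1-|\chi_x|\gtrsim L^{-\alpha}\min\{1,\ |\gamma\xi_i|^2L^2+|\gamma_2\xi_i'|^2L^4\}.$$
The choices $L=K$ and, when $\xi_i'\neq0$, $L=\max\{K,|\gamma_2\xi_i'|^{-1/2}\}$ prove (4).

*Part 2: entropy controls translations.* Let $\rho_t^-=A_{t-1}\rho_{t-1}$, $f_x=\sqrt{\rho_t^-(x,\cdot)}$ and $f_x^+=\sqrt{\rho_t(x,\cdot)}$. Write $\tau_W$ for translation by $W$. We have
$$I_t=\mathbb E\log\frac{\rho_t^-(Z_t^-)}{\rho_t(Z_t)}=\int\mathbb E_x\int(\tau_Wf_x)^2\log\frac{(\tau_Wf_x)^2}{(f_x^+)^2}\,dm\,dv\,dx.$$
The two sections have equal mass, and relative entropy dominates squared Hellinger distance. Hence
$$I_t\ge\int\mathbb E_x\|\tau_Wf_x-f_x^+\|_{L^2}^2\,dx.\tag{5}$$
Replacing $f_x^+$ by $\mathbb E_x\tau_Wf_x$ can only decrease the integrand. By Plancherel's theorem, the result is $\int|\hat f_x|^2(1-|\chi_x|^2)$. Setting $\mathcal E(x)=\int|\hat f_x|^2\vartheta$, we obtain $\int\mathcal E(x)\,dx\lesssim I_t$ from (4).

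Since $|1-e^{\mathrm iy}|^2\le\min\{4,y^2\}\le4|y|^{\alpha/2}$, Plancherel's theorem also gives
$$\|\tau_{(\gamma b',\gamma b)}f_x-f_x\|_{L^2}^2\lesssim(1+\|b'\|^2+\|b\|^{\alpha/2})\,\mathcal E(x).\tag{6}$$

The event $\|g\|\le2K$ has probability at least $3/4$. Average the inequality
$$\|f_x^+-f_x\|^2\le2\|f_x^+-\tau_Wf_x\|^2+2\|\tau_Wf_x-f_x\|^2$$
over this event and integrate in $x$. By (5) and (6), $\mathsf H(\rho_t,\rho_t^-)^2\lesssim I_t$, which is the first claim. Inequality (6) with $b'=0$ gives the second claim for $\rho_t^-$. The triangle inequality transfers it to $\rho_t$. ∎

### A.2 Proof for Section 5

**Proof of Theorem 5.1.** Set $k=\lceil\gamma^{a-1/2}\rceil$ and $\omega=\gamma^{1/2-3a}$. Then $k\gamma\le3/4$ and $\gamma\le\omega\le1$. By the definition of $a$,
$$k\omega\ge\gamma^{-2a},\qquad \gamma k^2\le4\gamma^{2a},\qquad\gamma(\omega/\gamma)^{\alpha/2}=\gamma^{2a}.\tag{7}$$

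*Part 1: a commutator.* Fix $t\ge t_0$ and let $\mathcal A=A_{t+k-1}\circ\dots\circ A_t$. Then
$$\mathcal A(x,m,v)=(x-U(m,v),\beta_1^km,\beta_2^kv),\qquad U(m,v)=\sum_{j=0}^{k-1}u_{t+j}(\beta_1^jm,\beta_2^jv).$$
For $w=se_i$ with $0\le s\le\omega$, let $C_w=\mathcal A^{-1}S_{-\beta_2^kw}\,\mathcal A\,S_w$. This map moves only the position:
$$C_w(x,m,v)=(x+y_i(s)e_i,m,v),\qquad y_i(s)=U_i(m,v)-U_i(m,v+se_i).$$
By invariance of $\mathsf H$ and the triangle inequality,
$$\begin{aligned}\mathsf H(\rho_t,C_w\rho_t)&=\mathsf H(S_{\beta_2^kw}\mathcal A\rho_t,\mathcal AS_w\rho_t)\\&\le2\mathsf H(\mathcal A\rho_t,\rho_{t+k})+\mathsf H(S_{\beta_2^kw}\rho_{t+k},\rho_{t+k})+\mathsf H(\rho_t,S_w\rho_t).\end{aligned}$$
Apply Lemma 4.4 to each term, $k$ times for the first. This gives
$$\mathsf H(\rho_t,C_w\rho_t)^2\lesssim J_t:=k\sum_{j=1}^kI_{t+j}+(\omega/\gamma)^{\alpha/2}(I_t+I_{t+k}).\tag{8}$$

*Part 2: these shifts cover a whole step.* Define
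$$N(y)=N(y;m,v)=\big\|\sqrt{\rho_t(\cdot+y,m,v)}-\sqrt{\rho_t(\cdot,m,v)}\big\|_{L^2(dx)}.$$
This function is even and subadditive in $y$. Also, $N^2$ is at most twice the marginal density of $(m,v)$. A shear $x\mapsto x+y(m,v)$ moves $\rho_t$ by squared Hellinger distance $\int N(y(m,v))^2\,dm\,dv$.

Let $E$ be the set where $v_-\le v_i\le\gamma^{-2a}$ for all $i$. By (2) and Markov's inequality, its complement has probability $\lesssim\gamma^{2a}$.

Fix $(m,v)\in E$ and $i$ with $m_i\ne0$. Each summand of $U_i$ has the form $cm_i/(\sqrt{c'v_i}+\nu)$ with $c,c'\in[1/4,2]$. Since $\nu\lesssim\sqrt{v_i}$ and $\omega\lesssim v_i$, the function $y_i$ is monotone on $[0,\omega]$, with
$$|y_i'(s)|\asymp k|m_i|v_i^{-3/2}.$$
Put $Y=|y_i(\omega)|$. By (7) and a change of variables,
$$Y\gtrsim\frac{k\omega}{v_i}|u_{t,i}|\ge|u_{t,i}|,\qquad \frac1Y\int_0^YN(ye_i)^2dy\lesssim\frac1\omega\int_0^\omega N(y_i(s)e_i)^2ds.$$

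For $0\le y\le Y/2$, square the inequality $N(ye_i)\le N(y'e_i)+N((y+y')e_i)$ and average over $y'\in[0,Y/2]$. This gives
$$N(ye_i)^2\le\frac8Y\int_0^YN(y'e_i)^2dy'.$$
For $\theta\in[0,1]$, the shift $\theta u_{t,i}$ splits into $\lesssim1$ pieces of length at most $Y/2$. Coordinates with $m_i=0$ are not shifted. Hence, on $E$,
$$N(\theta u_t)^2\lesssim\sum_i\frac1\omega\int_0^\omega N(y_i(s)e_i)^2ds.$$
Integrating over $E$, using (8), and adding the complement gives $H_t^2\lesssim J_t+\gamma^{2a}$.

*Part 3: averaging.* We have $k\le T$. Also $\log(2T/\gamma)\lesssim\gamma T$, because $\gamma T\ge\gamma^{-2a}$. Lemma 4.3 therefore gives $\sum_{t=4}^{2T}I_t\lesssim\gamma T$. By (7),
$$\frac1T\sum_{t=t_0}^TJ_t\lesssim\gamma\big(k^2+(\omega/\gamma)^{\alpha/2}\big)\lesssim\gamma^{2a}.\qquad∎$$

### A.3 Proof for Section 6.1

**Proof of Theorem 6.1.** The first $t_0$ iterates contribute at most $Gt_0/T\lesssim\gamma^{2a}$ to the average. We may therefore assume $T>t_0$. Unlabeled sums below run over $t_0\le t\le T$.

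*Part 1: descent without random scaling.* Let $\phi(x,m,v)=\langle\nabla F(x-\eta u_t),u_t\rangle$, where $u_t=u_t(m,v)$. Then $\mathbb E\phi(Z_t)=\mathbb E\langle g_{t+1},u_t\rangle$. Since $F$ is differentiable and Lipschitz,
$$F(x_t)-F(x_{t+1})=\eta\int_0^1\phi(B_{t,\theta}Z_t)\,d\theta.$$
The Cauchy–Schwarz inequality gives
$$\Big|\int\phi\,(\rho-\rho')\Big|\le\mathsf H(\rho,\rho')\big(\|\phi\|_{L^2(\rho)}+\|\phi\|_{L^2(\rho')}\big).$$
Here $|\phi|\le G\|u_t\|$, and $B_{t,\theta}$ preserves $u_t$. Also $F(x_{t_0})-\inf F\le\Delta+G\eta t_0\sqrt{dK}$. Summing over $t$ yields
$$\sum\mathbb E\langle g_{t+1},u_t\rangle\lesssim\frac\Delta\eta+\frac1\gamma+\sum H_t\,(\mathbb E\|u_t\|^2)^{1/2}.\tag{9}$$

*Part 2: an energy inequality.* Fix a coordinate and $t>t_0$, so that $q_t\le p_t\le2\gamma\le1/2$. Put $D_t=\sqrt{\hat v_t}+\nu$, $R_t=\hat m_t^2/D_t$ and $c_t=1/(p_t(1-p_t))$. We have $D_t\ge\sqrt{1-p_t}\,D_{t-1}$ and
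$$\Big|\frac{D_{t-1}}{D_t}-1\Big|\le\frac{|\hat v_t-\hat v_{t-1}|}{\hat v_t}\le\frac{\sqrt{q_t}\,|g_t|}{\sqrt{\hat v_t}}+2q_t.$$
Expanding $\hat m_t^2=((1-p_t)\hat m_{t-1}+p_tg_t)^2$ therefore gives
$$c_tR_t\le\frac{\sqrt{1-p_t}}{p_t}R_{t-1}+2g_tu_{t-1}+r_t,\qquad r_t\lesssim\frac{\sqrt\gamma\,g_t^2}{\sqrt{\hat v_t}}+\gamma|g_t|.$$

If $v_{t-1}\ge v_-$, then $g_t^2/\sqrt{\hat v_t}\lesssim g_t^2$. Otherwise we use $g_t^2/\sqrt{\hat v_t}\le|g_t|/\sqrt{q_t}$. The latter case is determined before time $t$ and has probability $\lesssim\gamma$ by (2). Hence $\mathbb Er_t\lesssim\sqrt\gamma$. Furthermore,
$$\frac{\sqrt{1-p_t}}{p_t}\le\frac1{p_t}-\frac12\le\frac1{p_{t-1}}+\frac12\le c_{t-1}-\frac12 .$$

From now on, let $R_t$ denote the sum over coordinates, and put $\bar R=T^{-1}\sum\mathbb ER_t$. Since $\mathbb ER_t\le\sqrt K\,\mathbb E\|\hat m_t\|_1\lesssim1$, telescoping gives
$$\bar R\le\frac4T\sum\mathbb E\langle g_{t+1},u_t\rangle+(dK)^C\Big(\frac1{\gamma T}+\sqrt\gamma\Big).$$
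By (2), $\mathbb E\|u_t\|^2\lesssim\mathbb ER_t+\gamma$. Combining this with (9) and Theorem 5.1,
$$\bar R\lesssim\frac\Delta{\eta T}+\gamma^{2a}+\gamma^a\sqrt{\bar R+\gamma}.$$
It follows that $\bar R\lesssim\Delta/(\eta T)+\gamma^{2a}$. Since $\mathbb ED_{t,i}\le2K$, the Cauchy–Schwarz inequality gives $T^{-1}\sum\mathbb E\|\hat m_t\|\lesssim\bar R^{1/2}$.

*Part 3: stationarity.* The convex combination $\sum_jp_t\beta_1^{t-j}\nabla F(x_j)$ differs from $\hat m_t$ by at most $\sigma\sqrt{p_t}$ in $L^2$. Indices with $t-j>\gamma^{-1}\log(1/\gamma)$ have total weight at most $\gamma$. All other indices satisfy $\|x_j-x_t\|\le\delta$, by the bound on $\eta$. Thus
$$\mathbb E\|\nabla F(x_t)\|_\delta\le\mathbb E\|\hat m_t\|+\sigma\sqrt{2\gamma}+2G\gamma,$$
which proves the first claim.

For the second claim, choose $\gamma_2=\gamma$ with $\gamma^a=\varepsilon/(2(dK)^C)$. Take the largest permitted $\eta$ and $T=\lceil\gamma^{-2a}\max\{1/\gamma,\Delta/\eta\}\rceil$. The exponent of $1/\varepsilon$ is then $2+1/a=4(4+\alpha)/(4-\alpha)$. ∎

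## B Proof of the Lower Bounds

This appendix proves Theorem 6.2. Apart from the algorithms' parameters and $p_t,q_t$, its notation is local. Constants $C$ depend only on the scalar oracle, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

### B.1 A Common Form for Both Algorithms

**Lemma B.1.** *In either case of Theorem 6.2, run the algorithm in one coordinate with predictable gradient means $\mu_t\in[-5,-3]$. Then*
$$X_{t+1}=X_t-\eta_t\tilde u_t,\qquad\tilde u_t=(1-p_t)\tilde u_{t-1}+p_t\tilde g_t,\qquad\tilde g_t=\mu_t+\zeta_t+b_t,$$
*where $\eta_t$ is either a positive constant or $\eta(1-\beta_1^t)$. The $\zeta_t$ are martingale differences, and $\|\zeta_t\|_2\le\|\tilde g_t\|_2\le\Lambda$ for some $\Lambda\ge3$ depending only on the oracle. Moreover, $|b_t|\le b_t^*$ for variables satisfying*
$$\mathbb Eb_t^*\le\frac{\sqrt{p_t}}{1000},\qquad\operatorname{Var}\Big(\sum_tc_tb_t^*\Big)\le\sum_tc_t^2$$
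*for every finitely supported deterministic sequence $c_t\ge0$.*

*Proof.* For momentum SGD, take $\tilde u_t=\hat m_t$ and $b_t=b_t^*=0$.

For Adam, let $R_t=|g_t|$. These variables are i.i.d., and each is independent of the past. Put
$$v_*=\mathbb ER_t^2\le4R_0^2,\qquad \xi_t=R_t^2-v_*,\qquad s_0=\|\xi_t\|_2\le\tfrac1{5000},\qquad Y_t=\hat v_t-v_*,$$
with $Y_0=0$. Define $\varphi(v)=(\sqrt{v_*}+\nu)/(\sqrt v+\nu)$. For $v\ge R_0^2$, we have $\varphi\le2$ and $|\varphi'|,|\varphi''|\le1/v$. Take $\eta_t=\eta/(\sqrt{v_*}+\nu)$ and $\tilde u_t=\varphi(\hat v_t)\hat m_t$. Then
$$\tilde g_t=\varphi(\hat v_t)g_t+\frac{1-p_t}{p_t}\,\hat m_{t-1}\big(\varphi(\hat v_t)-\varphi(\hat v_{t-1})\big),\tag{10}$$
where the second term is absent at $t=1$.

The first term of (10) is at most $2R_t$ in absolute value. It differs from $g_t$ by at most $(|Y_{t-1}|+q_t|\xi_t|)R_t/R_0^2$. Its conditional mean is therefore within $|Y_{t-1}|+q_ts_0$ of $\mu_t$.

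For the second term, let $v'=\hat v_{t-1}-q_tY_{t-1}$, so that $\hat v_t=v'+q_t\xi_t$. The three points $\hat v_{t-1},v',\hat v_t$ are all at least $\max\{R_0^2,(1-p_t)\hat v_{t-1}\}$. Between them, $(1-p_t)|\varphi'|$ and $(1-p_t)|\varphi''|$ are thus at most $1/\hat v_{t-1}$. By (1),
$$\frac{q_t}{p_t}\cdot\frac{|\hat m_{t-1}|}{\hat v_{t-1}}\le\frac{q_t}{p_t}\sqrt{\frac{2p_t}{q_t}}\,\frac1{R_0}\le1.$$
So the second term is at most $|Y_{t-1}|+|\xi_t|$ in absolute value. Taylor expansion at $v'$ bounds its conditional mean in absolute value by $|Y_{t-1}|+q_ts_0^2/2$.

Let $b_t$ be the conditional mean of $\tilde g_t-\mu_t$, and set $b_t^*=2|Y_{t-1}|+2q_ts_0$. We have $Y_t=\sum_{j\le t}w_{tj}\xi_j$ with $w_{tj}=q_t\beta_2^{t-j}$, so $\|Y_t\|_2\le s_0\sqrt{q_t}$. This gives the bounds on $\|\tilde g_t\|_2$ and $\mathbb Eb_t^*$.

Finally, $w_{tj}\le\gamma_2\beta_2^{t-j}+1/t$. By the inequalities of Young and Hardy, the matrix $(w_{tj})$ has $\ell^2$ operator norm at most $3$. The Efron–Stein inequality gives
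$$\operatorname{Var}\Big(\sum_tc_tb_t^*\Big)\le4s_0^2\sum_j\Big(\sum_{t>j}c_tw_{t-1,j}\Big)^2\le36s_0^2\sum_tc_t^2.\qquad∎$$

### B.2 Tracking a Moving Target

Let $r=\min\{\gamma\eta_1/16,\ \delta/(2\sqrt d)\}$. Fix a smooth even probability density $\varrho$ supported in $[-r,r]$, and put $\psi=\operatorname{sign}*\varrho$. Define the target $\theta_t=4\sum_{j<t}\eta_j$.

**Lemma B.2.** *Let $X_1=0$ and $\mu_t=-4+\psi(X_t-\theta_t)$. For all $t$ and $\lambda\ge1$,*
$$\mathbb P\big(|X_t-\theta_t|>2\lambda^2\eta_t\big)\le C/\lambda.$$

*Proof.* Put
$$e_t=\frac{X_t-\theta_t}{\eta_t},\qquad w_t=\tilde u_t+4,\qquad\psi_t=\psi(X_t-\theta_t),\qquad f_t=\psi_t+\zeta_t+b_t.$$
Then $|\psi_t|\le1$, $\psi_te_t\ge\max\{0,|e_t|-p_t\}$ and $\|f_t\|_2\le\Lambda+4$. With $P_t=w_t/p_t$ and $\pi_t=\eta_{t-1}/\eta_t\in\{1,p_t/p_{t-1}\}$, we have for $t\ge2$
$$P_t=\beta_1P_{t-1}+f_t,\qquad e_t=\pi_t(e_{t-1}-w_{t-1}).$$
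Define $E_t=p_tP_t^2$, $z_t=e_t-P_t$ and
$$V_t=p_tz_t^2+9E_t+20|e_t|,\qquad V_0=0.$$

*Part 1: a drift inequality.* For $t\ge2$, let $\tau=p_{t-1}-\gamma\in[0,2p_t]$. Then $p_{t-1}/p_t=1+\tau$ and $1-\pi_t\le\tau$. The variable
$$z'=e_t-\beta_1P_{t-1}=\pi_tz_{t-1}-\big(\pi_t\tau+(1-\pi_t)\beta_1\big)P_{t-1}$$
satisfies $|z'|\le|z_{t-1}|+2\tau|P_{t-1}|$. By the Cauchy–Schwarz inequality,
$$p_tz'^2\le p_t(1+\tau)(z_{t-1}^2+4\tau P_{t-1}^2)\le p_{t-1}z_{t-1}^2+8p_tE_{t-1}.$$
Using $z_t=z'-f_t$ and $p_t\beta_1=(1-p_t)p_{t-1}$, we obtain
$$p_tz_t^2+9E_t\le p_{t-1}z_{t-1}^2+(9-p_t)E_{t-1}+N_tf_t+10p_tf_t^2,$$
where
$$N_t=-2p_tz'+18(1-p_t)w_{t-1}=-2p_te_t+20(1-p_t)w_{t-1}.$$
The variable $N_t$ is predictable, and its first expression gives $|N_t|\le11\sqrt{p_tV_{t-1}}$.

Since $w_{t-1}=e_{t-1}-e_t/\pi_t$ and $\pi_t\in[1/2,1]$, we have
$$\psi_tw_{t-1}\le|e_{t-1}|-|e_t|+p_t,\qquad 2|e_t|\ge|e_{t-1}|-|w_{t-1}|.$$
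The second expression for $N_t$ then gives
$$N_t\psi_t\le20(|e_{t-1}|-|e_t|)-p_t|e_{t-1}|+21p_t|w_{t-1}|+22p_t.$$
At every time, $21|w|\le E/2+221$ and $\sqrt V\le2|e|+E+9$. Combining these bounds,
$$V_t\le V_{t-1}-\tfrac12p_t\sqrt{V_{t-1}}+250p_t(1+f_t^2)+N_t(\zeta_t+b_t).$$
This also holds at $t=1$ with $N_1=0$.

*Part 2: uniformity in time.* Let $W_j=\sqrt{V_j+\lambda^2}$. By concavity of the square root,
$$W_j-W_{j-1}\le-\frac{p_j}6\mathbf 1\{V_{j-1}\ge\lambda^2\}+\frac{125p_j(1+f_j^2)}\lambda+\frac{N_j\zeta_j}{2W_{j-1}}+6\sqrt{p_j}\,b_j^*.$$
Given $t$, let $s<t$ be the largest index with $\sum_{s<j\le t}p_j\ge60\lambda$, or let $s=0$ if there is none. In both cases the sum is at most $61\lambda$.

Outside an event of probability $C/\lambda$, each of the last three terms sums to at most $\lambda$ over every subinterval of $(s,t]$:

- The first is nonnegative and has total mean at most $C$, so Markov's inequality applies.
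- The second consists of martingale differences of total variance at most $C\lambda$, so Doob's inequality applies.
- The third is nonnegative. Its total has mean at most $0.37\lambda$ and variance at most $C\lambda$, so Chebyshev's inequality applies.

Assume these three bounds. If $V_j<\lambda^2$ for some $j\in[s,t]$, then $W_t\le(\sqrt2+3)\lambda<5\lambda$. Otherwise $s>0$ and $W_t\le W_s-7\lambda$, which is below $5\lambda$ when $V_s\le100\lambda^2$. Therefore
$$\mathbb P(V_t>25\lambda^2)\le C/\lambda+\mathbb P\big(V_s>25(2\lambda)^2\big).$$
Iterate with $2\lambda,4\lambda,\dots$ until the time index reaches zero. This gives $\mathbb P(V_t>25\lambda^2)\le2C/\lambda$. The claim follows from $|e_t|\le V_t/20$. ∎

### B.3 The Hard Objective

Let $n=d/2$. Define a process $\mathbf X_t\in\mathbb R^d$ with independent coordinates and $\mathbf X_1=0$, driven by the oracle's variables $U_{t,i}$. Its first $n$ coordinates are copies of the process $X_t$ of Lemma B.2. The others are run with $\mu_t=-4$. We construct an $F$ on which the actual run equals $\mathbf X_t$ with high probability.

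*Part 1: the clock.* Let $\kappa=1/(2\Lambda^2)$. Write $Q_t$ for the quantile function of $X_t$. For $x\in\mathbb R^d$, write $Q_x$ for the empirical quantile function of its first $n$ coordinates. Set
$$M_t=\int_\kappa^{1-\kappa}Q_t,\qquad M(x)=\int_\kappa^{1-\kappa}Q_x.$$
The quantile coupling minimizes $L^1$ and $L^2$ distances. Hence
$$|M(x)-M(x')|\le\frac1n\sum_{i\le n}|x_i-x_i'|.$$
By Lemma B.1, $\mathbb E(X_{t+1}-X_t)\ge2\eta_t$ and $\|X_{t+1}-X_t\|_2\le\Lambda\eta_t$. The Cauchy–Schwarz inequality on the two trimmed ends gives
$$M_{t+1}-M_t\ge2\eta_t-\sqrt{2\kappa}\,\Lambda\eta_t=\eta_t.\tag{11}$$

By Lemma B.2, $Q_t(1-\kappa/2)-Q_t(\kappa/2)\le L\eta_t$ for a constant $L$. Let $\kappa'=\min\{\kappa/2,1/(16L)\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $n$ i.i.d. samples is uniformly within $\kappa'$ of the true one, except with probability $2e^{-2n\kappa'^2}$. On that event,
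$$Q_t(u-\kappa')\le Q_{\mathbf X_t}(u)\le Q_t(u+\kappa')\quad\text{for }u\in[\kappa,1-\kappa].$$
Integrating and taking a union bound, with probability at least $1-2Te^{-\kappa'^2d}$ we have
$$|M(\mathbf X_t)-M_t|\le\eta_t/16\quad\text{for all }t\le T.\tag{12}$$

*Part 2: the total displacement.* Bars denote averages over all $d$ coordinates. By independence and the inequalities of Doob and Chebyshev, the bounds
$$\max_{k\le2^l}\Big|\sum_{j\le k}\bar\zeta_j\Big|\le2^{l-1},\qquad\sum_{j\le2^l}\bar b_j^*\le2^l$$
fail with probability at most $C/(d2^l)$. With probability at least $1-C/d$, they hold for all $l\ge0$. Then $-\sum_{j\le k}\bar{\tilde g}_j\le8k$ for every $k$.

We can write
$$\bar{\mathbf X}_t=-\sum_{j<t}\omega_j\bar{\tilde g}_j,\qquad\omega_j=\sum_{s=j}^{t-1}\eta_sp_s\beta_1^{s-j}.$$
Since $\eta_sp_s$ is nonincreasing, so are the weights $\omega_j$. Their sum is $\theta_t/4$. Summation by parts gives
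$$\bar{\mathbf X}_t\le2\theta_t\quad\text{for all }t.\tag{13}$$

*Part 3: construction.* Define a continuous function $\Sigma$ that equals $\theta_t$ on $[M_t-\eta_t/8,M_t+\eta_t/8]$. Let it be linear between these intervals and zero to the left of the first. By (11) and $\eta_{t+1}\le2\eta_t$, the $t$-th gap has length at least $5\eta_t/8$. So $\Sigma$ is $7$-Lipschitz. Put $\Theta=\Sigma\circ M$ and
$$\Phi(x)=2G\delta+\sum_{i\le n}|x_i-\Theta(x)|-4\sum_{i\le d}x_i+8d\,\Theta(x),\qquad F=\max\{\Phi,0\}*\varrho^{\otimes d}.$$
In each coordinate, $\Phi$ has Lipschitz constant at most $5+7(n+8d)/n=124$. Thus $F$ is smooth and nonnegative, with $\|\nabla F\|_\infty\le124$. Since $\Phi(0)=2G\delta$ and $r\sqrt d\le\delta/2$, we have $F(0)\le3G\delta$.

Assume (12) and (13), and let $t\le T$. Because $r\le\eta_t/16$, we have $\Theta=\theta_t$ on the cube of half-width $r$ around $\mathbf X_t$. By (13), $\Phi(\mathbf X_t)\ge2G\delta$, so $\Phi>0$ on the ball of radius $3\delta/2$ around $\mathbf X_t$. It follows that
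$$\partial_iF(\mathbf X_t)=\begin{cases}-4+\psi(\mathbf X_{t,i}-\theta_t),&i\le n,\\-4,&i>n.\end{cases}$$
These are exactly the gradient means that define $\mathbf X$. By induction, $x_t=\mathbf X_t$ for all $t\le T$.

Finally, for $i>n$ we have $\partial_iF=-4$ throughout the ball of radius $\delta$ around $x_t$. Every convex combination of gradients from that ball therefore has norm at least $4\sqrt{d/2}\ge G/44$. This proves Theorem 6.2 with $c=\kappa'^2$. ∎
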